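\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,enumitem}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\usepackage[hidelinks]{hyperref}
\SetKwInOut{Input}{input}
\SetKwInOut{Output}{output}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathrm{K}\,}
\newcommand{\ra}{\rightarrow}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\cl}[1]{\mathsf{cl}_{\T}(#1)}
\newcommand{\eql}{\models_{\mathsf{EQL}}}
\newcommand{\modelsgc}{\models_{\mathsf{GC}}}
\newcommand{\iga}{\C^{\E}_{\mathsf{IGA}}}
\newcommand{\dlliter}{\text{DL-Lite}_{\mathcal{R}}}
\newcommand{\rew}{\mathit{QRew}}
\newcommand{\res}{\mathit{Res}}
\newcommand{\ans}{\mathit{Ans}}
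\newcommand{\s}[1]{\mathsf{#1}}
\newcommand{\pidue}{\mathrm{\Pi}^p_2}
\newcommand{\deltadue}{\mathrm{\Delta}^p_2}
\newcommand{\thetadue}{\mathrm{\Theta}^p_2}

\begin{document}
\title{The Greatest Composable Censor under Epistemic Confidentiality
Policies in DL-Lite Ontologies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Greatest Composable Censor}
\institute{}
\maketitle

\begin{abstract}
In Controlled Query Evaluation (CQE), a censor is a set of facts whose
release complies with a confidentiality policy. The union of two censors
may violate the policy. We ask what can be released to a user who may
already hold any censor, for $\dlliter$ ontologies and policies made of
epistemic dependencies (EDs). There is a greatest such set, which we call
the \emph{greatest composable} (GC) censor. It gives the most informative
truthful semantics that leaves compliant data uncensored, satisfies
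indistinguishability, and keeps the accumulated answers compliant as the
data grow. The known IGA and MPV semantics both lack the last property.
Our main result determines the data complexity of entailing Boolean
unions of conjunctive queries from the GC censor. The problem is
first-order rewritable for acyclic policies, NL-complete for full
policies, and PTIME-complete for weakly acyclic policies, where acyclicity
takes the TBox into account. IGA-entailment is coNP-hard in the first two
cases and $\pidue$-complete in the third. With hardness under randomized
reductions, the problem is $\thetadue$-complete when every ED is linear or
full, and $\deltadue$-complete for arbitrary EDs.
\end{abstract}

\section{Introduction}
\label{sec:intro}

We consider \emph{Controlled Query Evaluation} (CQE)~\cite{BiBo04,CLRS24},
in which a system withholds some query answers in order to enforce a
declarative \emph{policy}. Our ontologies are written in
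$\dlliter$~\cite{CDLLR07}, and our policies consist of \emph{epistemic
dependencies} (EDs)~\cite{CLMRS24}. An ED
$\forall\vec x\,(\K q_b\ra\K q_h)$ allows an instance of $q_b$ to become
known only together with the corresponding instance of $q_h$. A set of
entailed facts that meets all such requirements is a \emph{ground atom
(GA) censor}.

There are usually many maximal, or \emph{optimal}, GA censors. The
\emph{IGA semantics}~\cite{MRR25} answers queries over their intersection.
Marconi, Rieti and Rosati~\cite{MRR26} show that, for arbitrary EDs, this
is $\pidue$-complete in data complexity. The IGA semantics also fails
\emph{indistinguishability}: its answers need not be those of any
compliant ABox. They therefore introduce the \emph{MPV censor}, computed
in polynomial time by repeatedly deleting all minimal sets of facts that
entail the body of an ED whose head no longer follows from the remaining
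facts.

The MPV censor complies with the policy on its own. A user, however, may
have queried the system when the ABox was smaller, or may have obtained
another censor from another service.

\begin{example}
\label{ex:intro}
A clinic may name a participant in a trial only if it also discloses that
the participant is paid. It may reveal that a participant is a minor only
if it also discloses that the minor is the ward of a guardian. That a ward
is paid must remain secret:
\[
\begin{array}{l}
\forall x\,(\K\s{Trial}(x)\ra\K\s{Paid}(x))\\
\forall x\,(\K(\s{Minor}(x)\land\s{Trial}(x))\ra\K\s{Ward}(x))\\
\forall x\,(\K(\s{Paid}(x)\land\s{Ward}(x))\ra\K\bot).
\end{array}
\]
The TBox is empty, and all facts concern one individual, whose name we
omit. At first the ABox is $\A_1=\{\s{Trial},\s{Paid}\}$. It complies with
the policy and is released. Later it grows to
$\A_2=\A_1\cup\{\s{Minor},\s{Ward}\}$. The MPV construction first deletes
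$\{\s{Paid},\s{Ward}\}$. In the next round it deletes $\{\s{Trial}\}$ and
disregards the violation $\{\s{Minor},\s{Trial}\}$, which is not minimal.
So $\s{Minor}$ is released, and what the user now knows violates the
second ED.
\end{example}

This raises the question studied here: \emph{what is the most that can be
released to a user who may already hold an arbitrary censor, and how hard
is it to answer queries over it?} We call a censor \emph{composable} if
its union with every censor is a censor. A greatest composable (GC) censor
always exists, and the resulting semantics is the most informative one
that meets four natural requirements (Theorem~\ref{thm:canonical}). It is
computed by deleting \emph{residues}, the parts of a violation that a
compliant user would still be missing.

Our main contribution is the classification in Table~\ref{tab:results}.
Although composability refers to exponentially many censors, the GC censor
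can be computed exactly in polynomial time for every weakly acyclic
policy, a class on which IGA-entailment is $\pidue$-complete. For acyclic
policies, GC-entailment is first-order (FO) rewritable even with
existential variables in the heads, whereas the rewritability results
of~\cite{MRR25} need full EDs. We claim nothing comparable for arbitrary
EDs: there the problem is intractable, and we give matching bounds under
randomized reductions.

\begin{table}[t]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l@{\quad}l}
\toprule
Policy & IGA-entailment & GC-entailment &\\
\midrule
acyclic & coNP-hard & FO-rewritable & Thm.~\ref{thm:acyclic}\\
full & coNP-hard & NL-complete & Thm.~\ref{thm:full}\\
weakly acyclic & $\pidue$-complete & PTIME-complete & Thm.~\ref{thm:wa}\\
each ED linear or full & $\pidue$-complete &
  $\thetadue$-complete$^\dagger$ & Thm.~\ref{thm:mixed}\\
arbitrary & $\pidue$-complete &
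  $\deltadue$-complete$^\dagger$ & Thm.~\ref{thm:arbitrary}\\
\bottomrule
\end{tabular}
\medskip
\caption{Data complexity for $\dlliter$. Acyclicity refers to the policy
together with the TBox (Definition~\ref{def:acyclic}). Hardness marked
$\dagger$ is under randomized reductions; under deterministic ones we
obtain only coNP-hardness. For the IGA column see~\cite{MRR26} and
Proposition~\ref{pro:iga-hard}.}
\label{tab:results}
\end{table}

The closest earlier idea is the \emph{ideal semantics} of abstract
argumentation, due to Dung, Mancarella and Toni~\cite{DMT07}. The ideal
extension is the greatest admissible set whose union with every admissible
set is admissible, and the GC censor is its analogue for censors.
Dunne~\cite{Du09} proved ideal acceptance $\thetadue$-complete under
randomized reductions. We derive our $\thetadue$ lower bound from his
theorem, and our $\deltadue$ lower bound follows him in using the
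isolation lemma of~\cite{VV86}. Connections between database repairs and
argumentation are developed in~\cite{MVBN26}. Within CQE, the dynamic
semantics of~\cite{BCL23} keeps a user's answers compliant by tracking the
queries posed over a fixed ABox, while we keep no history.
In~\cite{CLMRS24}, FO-rewritability under an acyclicity condition is
proved for a different notion of censor, made of conjunctive queries.

Sections~\ref{sec:prelim} and~\ref{sec:framework} fix the setting.
Section~\ref{sec:gc} defines the GC censor and gives the algorithm.
Section~\ref{sec:complexity} proves the complexity results, and
Section~\ref{sec:conclusions} lists what remains open.

\section{Preliminaries}
\label{sec:prelim}

Predicates are unary or binary, a \emph{fact} is a ground atom, and an
\emph{ABox} is a finite set of facts. Every TBox $\T$ in this paper is a
$\dlliter$ TBox, that is, a finite set of inclusion and disjointness
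axioms between concepts of the form $A$, $\exists R$, $\exists R^-$ or
between roles of the form $R$, $R^-$. We abbreviate conjunctive query as
CQ, union of CQs as UCQ, and Boolean UCQ as BUCQ. Queries may contain
constants.

For an ABox $\A$ consistent with $\T$, $\cl{\A}$ is the set of facts
entailed by $\T\cup\A$, and $\A$ is \emph{closed} if $\A=\cl{\A}$. We use
two standard properties of such ABoxes~\cite{CDLLR07}.
\begin{enumerate}[label=(P\arabic*),leftmargin=*]
\item\label{p:rew} Every UCQ $q$ has a UCQ rewriting $\rew(q,\T)$,
independent of $\A$, such that $\T\cup\A\models q(\vec c)$ iff
$\rew(q,\T)(\vec c)$ is true in $\A$ viewed as a database. We fix the
rewriting given by PerfectRef. Its disjuncts may contain equalities among
free variables and constants. Apart from these, they have no more atoms
than the longest disjunct of $q$.
\item\label{p:union} $\cl{\A}=\bigcup_{\alpha\in\A}\cl{\{\alpha\}}$. In
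particular, a union of closed subsets of $\cl{\A}$ is closed.
\end{enumerate}

We measure data complexity: only the ABox is part of the input. The class
$\deltadue$ is polynomial time with an NP oracle, and $\thetadue$ is its
restriction to non-adaptive oracle calls. A \emph{randomized reduction} is
a probabilistic polynomial-time many-one reduction that is correct on each
input with probability at least $2/3$.

\section{CQE Framework}
\label{sec:framework}

We adopt the framework of~\cite{MRR26}. An \emph{epistemic dependency} has
the form
\[
\forall\vec x_1,\vec x_2\,(\K q_b(\vec x_1,\vec x_2)\ra\K q_h(\vec x_2)),
\]
where the \emph{body} $q_b$ is a CQ with at least one atom and the
\emph{head} $q_h$ is a CQ or $\bot$. It is \emph{linear} if its body has
one atom, \emph{full} if its head has no existential variable, and a
\emph{denial} if its head is $\bot$. A \emph{policy} $\P$ is a finite set
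of EDs. For an FO theory $\Phi$, we write $\Phi\eql\P$ if, for each ED of
$\P$ and all tuples of constants $\vec c_1,\vec c_2$,
$\Phi\models q_b(\vec c_1,\vec c_2)$ implies $\Phi\models q_h(\vec c_2)$.

A \emph{CQE instance} is a triple $\E=\tup{\T,\P,\A}$ with $\T\cup\A$
consistent. When $\E$ is understood, $\U$ stands for $\cl{\A}$.

\begin{definition}[Censor]
A \emph{GA censor} of $\E$, or just \emph{censor}, is a set
$\C\subseteq\U$ with $\T\cup\C\eql\P$. The $\subseteq$-maximal censors are
called \emph{optimal}, and $\iga$ is their intersection. A BUCQ $q$ is
\emph{IGA-entailed} by $\E$ if $\T\cup\iga\models q$.
\end{definition}

The empty set is a censor, since $\T$ has a model in which all predicates
are empty. Moreover, $\C$ is a censor iff $\cl{\C}$ is one.

It is convenient to compile $\T$ and $\P$ into a finite set $\Sigma$ of
database rules, of two kinds.
\begin{itemize}
\item The \emph{closure rules} are, up to renaming, the implications
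$\alpha\ra\beta$ that follow from the inclusion axioms of $\T$, where
$\alpha,\beta$ are constant-free atoms over the predicates of $\T$ and
every variable of $\beta$ occurs in $\alpha$.
\item There is a \emph{policy rule} $\varphi\ra\psi$ for each ED and each
disjunct of $\rew(q_b,\T)$. Here $\varphi$ is the conjunction of the atoms
of that disjunct, and $\psi$ is $q_h$ if the ED is full and $\rew(q_h,\T)$
otherwise. The equalities of the disjunct are eliminated by substitution
in $\varphi$ and $\psi$.
\end{itemize}
A \emph{ground rule} $(B,H)$ results from a rule of $\Sigma$ by replacing
its body variables with constants so that the body becomes a set
$B\subseteq\U$. The instantiated head is $H$, and $X\models H$ means that
$H$ is true in the database $X$. This condition is monotone in $X$. A set
$X$ \emph{satisfies} $(B,H)$ if $B\subseteq X$ implies $X\models H$. There
are polynomially many ground rules, and their bodies have bounded size.

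\begin{proposition}
\label{pro:rules}
A subset of $\U$ is a closed censor iff it satisfies all ground rules.
\end{proposition}
\begin{proof}
By~\ref{p:union}, the closure rules hold exactly in the closed sets. A
closed set entails, with $\T$, a conjunction of facts iff it contains
them. Hence, by~\ref{p:rew}, a closed set satisfies the policy rules iff
it is a censor.
\qed
\end{proof}

\begin{definition}[Acyclic and weakly acyclic policies]
\label{def:acyclic}
The \emph{predicate graph} has, for each rule of $\Sigma$, an edge from
each body predicate to each head predicate. $\P$ is \emph{acyclic} (for
$\T$) if no cycle uses an edge that comes from a policy rule.

A \emph{position} is a predicate with an argument index, and a
\emph{frontier variable} of a rule is one that occurs in both its body and
its head. For each rule, each frontier variable $x$ and each body position
$\pi$ of $x$, the \emph{position graph} has an edge from $\pi$ to each
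head position of $x$, and a \emph{special} edge from $\pi$ to each head
position of an existential variable. $\P$ is \emph{weakly acyclic} (for
$\T$) if no cycle uses a special edge.
\end{definition}

The second condition is the one of Fagin et al.~\cite{FKMP05}, applied to
$\Sigma$. Acyclic policies are weakly acyclic, since special edges come
only from policy rules and a cycle of positions projects to a cycle of
predicates. Policies of full EDs are weakly acyclic for every $\T$, since
they produce no special edge.

\section{The GC Censor}
\label{sec:gc}

\subsection{Composable Censors}

\begin{definition}[Composable censor]
A set $\C\subseteq\U$ is \emph{composable} if $\C\cup\D$ is a censor of
$\E$ for every censor $\D$ of $\E$.
\end{definition}

\begin{proposition}
\label{pro:exists}
Every CQE instance has a greatest composable set $\G$. It is a closed
censor, and $\G\subseteq\iga$.
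\end{proposition}
\begin{proof}
The empty set is composable. If $\C$ and $\C'$ are composable and $\D$ is
a censor, then $\C'\cup\D$ is a censor, and so is $\C\cup\C'\cup\D$. As
$\U$ is finite, the union $\G$ of all composable sets is composable.
Taking $\D=\emptyset$ shows that $\G$ is a censor. The theories $\T\cup\G$
and $\T\cup\cl{\G}$ are equivalent, so $\cl{\G}$ is composable and equals
$\G$. Finally, if $\D$ is optimal, then $\G\cup\D=\D$.
\qed
\end{proof}

We call $\G$ the \emph{GC censor} of $\E$. A BUCQ $q$ is
\emph{GC-entailed}, written $\E\modelsgc q$, if $\T\cup\G\models q$.

This semantics can be characterized without mentioning censors. Fix $\T$
and $\P$. A \emph{semantics} assigns a set $\ans(\A)$ of BUCQs to each
ABox $\A$ consistent with $\T$. Consider the following requirements, in
which all ABoxes are consistent with $\T$.
\begin{enumerate}[label=(S\arabic*),leftmargin=*]
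\item\label{s:truth} \emph{Truthfulness.} $\T\cup\A\models q$ for all
$q\in\ans(\A)$.
\item\label{s:transp} \emph{Transparency.} If $\T\cup\A\eql\P$, then
$\ans(\A)$ is the set of all BUCQs entailed by $\T\cup\A$.
\item\label{s:ind} \emph{Indistinguishability}~\cite[Def.~4]{MRR26}. For
each $\A$ there is an $\A'$ with $\T\cup\A'\eql\P$ and
$\ans(\A')=\ans(\A)$.
\item\label{s:cum} \emph{Cumulative compliance.} If
$\cl{\A_1}\subseteq\dots\subseteq\cl{\A_n}$, then
$\T\cup\ans(\A_1)\cup\dots\cup\ans(\A_n)\eql\P$.
\end{enumerate}
Requirement~\ref{s:cum} concerns the logical consequences of the answers.
It does not address what a user may deduce from seeing an earlier answer
withdrawn.

\begin{theorem}
\label{thm:canonical}
GC-entailment satisfies \ref{s:truth}--\ref{s:cum}. For every semantics
that satisfies them, $q\in\ans(\A)$ implies $\tup{\T,\P,\A}\modelsgc q$.
\end{theorem}
\begin{proof}
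\ref{s:truth} holds because $\G\subseteq\U$. If $\T\cup\A\eql\P$, then
$\U$ is composable, which gives~\ref{s:transp}. Then~\ref{s:ind} follows
with $\A'=\G$. For~\ref{s:cum}, let $\G_i$ be the GC censor for $\A_i$. A
censor for $\A_i$ is also one for $\A_{i+1}$, so by induction
$\G_1\cup\dots\cup\G_n$ is a censor for $\A_n$. Modulo $\T$, this set is
equivalent to the set of all answers given.

Now let $\ans$ satisfy the four requirements, and take $\A'$ as
in~\ref{s:ind}. By~\ref{s:transp}, $\ans(\A)$ is the set of BUCQs entailed
by $\T\cup\A'$. By~\ref{s:truth}, $\A'\subseteq\U$. Let $\D$ be a censor
for $\A$. By~\ref{s:transp}, the theory $\T\cup\ans(\D)\cup\ans(\A)$ is
equivalent to $\T\cup\D\cup\A'$. It satisfies $\P$ by~\ref{s:cum}, since
$\cl{\D}\subseteq\cl{\A}$. Thus $\A'$ is composable, and
$\A'\subseteq\G$.
\qed
\end{proof}

We next compare $\G$ with the known censors. Besides the MPV censor,
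\cite{MRR26} uses the \emph{AMPV censor}, which omits the minimality test.
It is obtained by repeatedly deleting every match in $\U$ of the rewritten
body of an instantiated ED whose head does not follow from $\T$ and the
remaining facts.

\begin{proposition}
\label{pro:compare}
$(i)$ The AMPV censor is contained in $\G$. $(ii)$ $\G=\iga$ if $\P$
consists of denials, or if $\E$ has a single optimal censor. The latter
holds whenever $\P$ consists of linear EDs.
\end{proposition}
\begin{proof}
$(i)$ Let $X$ be the AMPV censor and $\D$ a censor. Suppose that
$\T\cup X\cup\D$ entails the body of an instantiated ED but not its head.
Then $X\cup\D$ contains a match of the rewritten body. Since $\T\cup X$
does not entail the head, this match is disjoint from $X$. So it lies in
$\D$, and $\T\cup\D$ entails the head, a contradiction.

$(ii)$ For each censor $\D$, the set $\iga\cup\D$ is contained in an
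optimal censor. Under denials, subsets of censors are censors. If the
optimal censor is unique, $\iga\cup\D$ equals it. In both cases $\iga$ is
composable. For linear EDs, all ground rules have singleton bodies
by~\ref{p:rew}, so a union of closed censors is a censor and the optimal
censor is unique, as noted in~\cite{MRR25}.
\qed
\end{proof}

\begin{example}
\label{ex:compare}
Example~\ref{ex:intro} shows that the MPV semantics violates~\ref{s:cum}.
The IGA semantics does so too, already for full acyclic policies. Replace
the first ED of that example by the denial with body
$\s{Trial}(x)\land\s{Paid}(x)$. The optimal censors for $\A_2$ become
$\{\s{Minor},\s{Trial},\s{Ward}\}$ and $\{\s{Minor},\s{Paid}\}$. Their
intersection $\{\s{Minor}\}$ cannot be combined with the earlier release
$\{\s{Trial}\}$.
\end{example}

\begin{remark}
In Example~\ref{ex:intro}, $\A_1$ is an optimal censor for $\A_2$, so
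$\s{Minor}\notin\iga$. Both Definition~6 and Algorithm~3 of~\cite{MRR26}
yield the MPV censor $\{\s{Minor}\}$. The inclusion of the MPV censor in
$\iga$, stated as Theorem~4 there, therefore does not hold in general. The
cause is that violations of different EDs are compared for minimality. We
do not use that theorem.
\end{remark}

\subsection{Residues}

To compute $\G$, we look at the part of a violation that a compliant user
might still be missing.

\begin{definition}[Residue]
Let $X\subseteq\U$. A \emph{residue} of a ground rule $(B,H)$ w.r.t.\ $X$
is a set $B\setminus\D$, where $\D$ is a closed censor with
$\D\cup X\not\models H$. It is \emph{minimal} if no proper subset of it is
a residue of the same ground rule w.r.t.\ $X$. We write $\res(X)$ for the
union of all minimal residues of all ground rules w.r.t.\ $X$.
\end{definition}

\begin{lemma}
\label{lem:res}
Let $X\subseteq\U$. Then: $(i)$ every residue is non-empty; $(ii)$ if
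$\G\subseteq X$, then $\res(X)\cap\G=\emptyset$; $(iii)$ if
$\res(X)\cap X=\emptyset$, then $X\subseteq\G$.
\end{lemma}
\begin{proof}
$(i)$ If $B\subseteq\D$, then $\D\models H$ by
Proposition~\ref{pro:rules}.

$(ii)$ Let $\D$ witness a minimal residue $B\setminus\D$ of $(B,H)$. The
set $\D'=\D\cup\G$ is a censor, it is closed by~\ref{p:union}, and
$\D'\cup X=\D\cup X$. Hence $(B\setminus\D)\setminus\G$ is a residue of
$(B,H)$ too. By minimality, $B\setminus\D$ is disjoint from $\G$.

$(iii)$ Suppose that $X$ is not composable, and let $\D$ be a censor such
that $X\cup\D$ is not one. We may replace $\D$ by its closure. By
Proposition~\ref{pro:rules}, $X\cup\D$ violates a ground rule $(B,H)$.
Then $B\setminus\D$ is a residue contained in $X$. It includes a minimal
residue, which is non-empty by $(i)$. So $\res(X)$ meets $X$.
\qed
\end{proof}

\begin{algorithm}[t]
\caption{$\s{GC\text{-}Censor}$}
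\label{alg:gc}
\Input{A CQE instance $\E=\tup{\T,\P,\A}$;}
\Output{A set of facts;}
$X\gets\cl{\A}$\;
\While{$\res(X)\cap X\neq\emptyset$}{$X\gets X\setminus\res(X)$\;}
\Return{$X$}\;
\end{algorithm}

We write $X_0=\U$ and $X_{i+1}=X_i\setminus\res(X_i)$ for the stages of
Algorithm~\ref{alg:gc}.

\begin{theorem}
\label{thm:alg}
Algorithm~\ref{alg:gc} returns $\G$ after at most $|\U|$ iterations.
\end{theorem}
\begin{proof}
Each iteration deletes a fact. By Lemma~\ref{lem:res}$(ii)$, every stage
contains $\G$. By Lemma~\ref{lem:res}$(iii)$, the last stage is contained
in $\G$.
\qed
\end{proof}

\begin{example}
For the ABox $\A_2$ of Example~\ref{ex:intro}, the denial has the residues
$\{\s{Paid}\}$ and $\{\s{Ward}\}$, so $X_1=\{\s{Minor},\s{Trial}\}$. With
respect to $X_1$, the first ED has the residue $\{\s{Trial}\}$, and the
censor $\A_1$ witnesses the residue $\{\s{Minor}\}$ of the second. Hence
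$\G=\emptyset$. For the ABox $\{\s{Minor},\s{Trial}\}$, no censor contains
$\s{Trial}$. The only minimal residue is then $\{\s{Trial}\}$, and
$\G=\{\s{Minor}\}$, while the AMPV censor is empty.
\end{example}

\section{GC-Entailment}
\label{sec:complexity}

We go from arbitrary policies to more restricted ones. Every lower bound
uses the empty TBox, a fixed policy, and a query consisting of one fact.
The query can be made fixed by renaming a constant.

\subsection{Arbitrary Epistemic Dependencies}

We first show that one policy can simulate any propositional system of a
certain form. A \emph{rule system} over a finite set of propositional
atoms is a non-empty finite set of rules
\[
p\land p'\ra(q_1\land q_1')\lor\dots\lor(q_k\land q_k'),\qquad k\geq0,
\]
where $p=p'$ and $q_j=q_j'$ are allowed. We identify a model with the set
of its true atoms, and call a set $M$ \emph{composable} if $M\cup D$ is a
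model for every model $D$. Since $\emptyset$ is a model, the proof of
Proposition~\ref{pro:exists} gives a greatest composable set $M^*$, which
is a model.

\begin{lemma}
\label{lem:sim}
There is a policy $\P^*$ such that every rule system can be turned, in
polynomial time, into an ABox $\A$ with the following property: for each
atom $p$, $\tup{\emptyset,\P^*,\A}\modelsgc V(p)$ iff $p\in M^*$.
\end{lemma}
\begin{proof}
Let $\mu_{s,t}(r)$ be the CQ
$\exists e,u,u'\,(F_0(e,r)\land F_s(e,u)\land F_t(e,u')\land V(u)\land
V(u'))$. The policy $\P^*$ is
\[
\begin{array}{l}
\forall u\,(\K V(u)\ra\K\exists e,e'\,N(e,e'))\\
\forall e,e'\,(\K N(e,e')\ra\K\exists e'',z_0,\dots,z_4\,
  (N(e',e'')\land\bigwedge_{s=0}^4F_s(e',z_s)))\\
\forall r\,(\K\mu_{1,2}(r)\ra\K\mu_{3,4}(r)).
\end{array}
\]
Give every rule a further disjunct $\star\land\star$, where $\star$ is a
new symbol that is never true. For each rule $r$ with premises $p,p'$ and
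each of its disjuncts $q\land q'$, create a constant $e$ with the facts
$F_0(e,r)$, $F_1(e,p)$, $F_2(e,p')$, $F_3(e,q)$, $F_4(e,q')$. Arrange all
these constants $e$ in one directed $N$-cycle, and let $Z$ be the set of
facts created so far. Write $V(M)=\{V(p)\mid p\in M\}$. The ABox consists
of $Z$ and $V(p)$ for every atom $p$. It does not contain $V(\star)$.

By the first two EDs, a censor with a $V$-fact contains $Z$. By the third,
$Z\cup V(M)$ is a censor iff $M$ is a model. Hence the sets $Z\cup\D$, for
censors $\D$, are exactly the sets $Z\cup V(D)$, for models $D$. It
follows that $Z\cup V(M)$ is composable iff $M$ is. In particular
$Z\subseteq\G$, and so $\G=Z\cup V(M^*)$.
\qed
\end{proof}

We use two known results. First, given a satisfiable CNF $\phi$ over
$x_1,\dots,x_n$, it is $\deltadue$-complete to decide whether $x_n$ is
true in the lexicographically greatest model of $\phi$, with $x_1$ most
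significant~\cite{Kr88}. Second, one can sample, in time polynomial in
$n$, a Boolean circuit $h$ with $n$ inputs such that, for each non-empty
$W\subseteq\{0,1\}^n$, with probability at least $1/(8n)$ exactly one
member of $W$ satisfies $h$~\cite{VV86}.

\begin{lemma}
\label{lem:delta}
GC-entailment is $\deltadue$-hard under randomized reductions.
\end{lemma}
\begin{proof}
Let $\phi$ be as above, with $n\geq2$, and let $w$ be its greatest model.
Put
\[
W_i=\{\,y\in\{0,1\}^n\mid y\models\phi,\ y_i=1,\text{ and }
y_j\geq w_j\text{ for all }j<i\,\}.
\]
If $w_i=1$, then $w\in W_i$. If $w_i=0$, then $W_i=\emptyset$, since a
member would be lexicographically greater than $w$.

Sample $m=8n^2$ independent circuits $h_1,\dots,h_m$. With probability at
least $1-ne^{-n}>2/3$, each $i$ with $w_i=1$ has an index $k(i)$ such that
exactly one member of $W_i$ satisfies $h_{k(i)}$. We assume this event and
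construct, without using $w$ or $k(i)$, a rule system with an atom $t_n$
such that $t_n\in M^*$ iff $w_n=1$. By Lemma~\ref{lem:sim}, this suffices.

Using one new variable per gate, write $h_k$ as a CNF $\eta_k$ such that
an input accepted by $h_k$ has exactly one extension to a model of
$\eta_k$, and any other input has none. We use a \emph{block} $c=0$ with
formula $\psi_0=\phi$, and blocks $c=(i,k)$, for $1\le i\leq n$ and
$1\le k\leq m$, with formulas $\psi_c=\phi\land x_i\land\eta_k$. Block $c$
has an atom $o_c$, and an atom $[\ell]_c$ for each literal $\ell$ over the
variables of $\psi_c$. There are also atoms $t_i,f_i$ for
$1\leq i\leq n$. The rules are the following, where $v$ ranges over the
variables of the block, and $\gamma$ over the clauses of $\psi_c$ and the
clauses $v\lor\neg v$:
\begin{align}
[\ell]_c&\ra o_c \label{r:on}\\
o_c&\ra\textstyle\bigvee_{\ell\in\gamma}[\ell]_c \label{r:clause}\\
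t_i&\ra\textstyle\bigvee_{k\leq m}o_{(i,k)} \label{r:witness}\\
[\neg x_j]_{(i,k)}&\ra f_j\qquad\text{for }j<i \label{r:prefix}\\
[v]_{(i,k)}\land[\neg v]_{(i,k)}&\ra
  \textstyle\bigvee_{j<i}(t_j\land f_j) \label{r:clash}\\
[v]_0\land[\neg v]_0&\ra\bot \label{r:zero}\\
f_i\land[x_i]_0&\ra
  \textstyle\bigvee_{j<i}(t_j\land[\neg x_j]_0). \label{r:refute}
\end{align}
The atoms $t_i$ and $f_i$ stand for the two possible values of $w_i$. The
atom $t_i$ needs a witness from a block $(i,k)$, while block $0$ serves to
refute $f_i$. Rule~\eqref{r:clash} tolerates two different witnesses if
they rely on different values of an earlier bit.

Call $\{[v]_c,[\neg v]_c\}$ a \emph{clash} in block $c$. If a model
contains an atom of block $c$ and no clash in that block, then
by~\eqref{r:on} and~\eqref{r:clause} its atoms $[\ell]_c$ describe a total
assignment satisfying $\psi_c$. We say that it \emph{encodes} this
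assignment.

For $w_i=1$, let $u^i$ be the unique model of $\psi_{(i,k(i))}$ whose
restriction to $x_1,\dots,x_n$ lies in $W_i$. Let $M$ contain $f_i$ for
each $i$ with $w_i=0$. For each $i$ with $w_i=1$, let it contain $t_i$,
$o_{(i,k(i))}$, and all $[\ell]_{(i,k(i))}$ such that $\ell$ is true in
$u^i$.

\smallskip\noindent\textbf{Claim 1.} \emph{$M$ is composable.}

Let $D$ be a model. The set $M$ satisfies
\eqref{r:on}--\eqref{r:prefix}; for~\eqref{r:prefix}, note that
$u^i(x_j)=0$ with $j<i$ implies $w_j=0$. These rules have a single
premise, so $M\cup D$ satisfies them too. It satisfies~\eqref{r:zero}
because $M$ has no atom of block $0$.

For~\eqref{r:clash}, let $M\cup D$ contain a clash in block $(i,k)$. If
$D$ has a clash in this block, the conclusion holds in $D$. Otherwise,
since $M$ has no clash, one of the two atoms is in $M$ and the other in
$D$. Thus $w_i=1$, $k=k(i)$, and $D$ encodes a model $u\neq u^i$ of
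$\psi_{(i,k)}$. By uniqueness, the restriction of $u$ is not in $W_i$. So
there is a $j<i$ with $w_j=1$ and $u(x_j)=0$. Then $t_j\in M$, and
$f_j\in D$ by~\eqref{r:prefix}.

For~\eqref{r:refute}, let $f_i,[x_i]_0\in M\cup D$, so that
$[x_i]_0\in D$. If $f_i\in D$, the conclusion holds in $D$. Otherwise
$w_i=0$. By~\eqref{r:zero}, $D$ encodes in block $0$ a model $y$ of
$\phi$, and $y_i=1$. The first index $j$ at which $y$ and $w$ differ is at
most $i$. As $w$ is greatest, $y_j=0$ and $w_j=1$, so $j<i$. Then
$t_j\in M$ and $[\neg x_j]_0\in D$. This proves the claim, and hence
$M\subseteq M^*$.

\smallskip\noindent\textbf{Claim 2.} \emph{There is no $i$ such that
$M^*$ contains both $t_i$ and $f_i$.}

Otherwise take the least such $i$. Since $M\subseteq M^*$, for every $j<i$
we have $t_j\in M^*$ iff $w_j=1$, and $f_j\in M^*$ iff $w_j=0$.

Suppose $w_i=0$. By~\eqref{r:witness}, the model $M^*$ contains some
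$o_{(i,k)}$. By~\eqref{r:clash} and the choice of $i$, it has no clash in
this block, so it encodes a model $u$ of $\psi_{(i,k)}$.
By~\eqref{r:prefix}, $u(x_j)=0$ implies $w_j=0$ for $j<i$. The restriction
of $u$ is thus in $W_i$, which is empty.

Suppose $w_i=1$. The set $D=\{o_0\}\cup\{[\ell]_0\mid\ell\text{ is true in
}w\}$ is a model, hence so is $M^*\cup D$. The latter contains $f_i$ and
$[x_i]_0$. By~\eqref{r:refute}, it contains $t_j$ and $[\neg x_j]_0$ for
some $j<i$. Then $t_j\in M^*$, so $w_j=1$ and $[x_j]_0\in D$. This
violates~\eqref{r:zero}.

\smallskip
By the two claims, $t_n\in M^*$ iff $w_n=1$.
\qed
\end{proof}

\begin{theorem}
\label{thm:arbitrary}
For arbitrary EDs, GC-entailment is in $\deltadue$ in data complexity, and
it is $\deltadue$-hard under randomized reductions.
\end{theorem}
\begin{proof}
Hardness is Lemma~\ref{lem:delta}. Whether a given $S\subseteq B$ is a
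residue of $(B,H)$ w.r.t.\ $X$ is in NP: guess $\D$ and use
Proposition~\ref{pro:rules}. Each iteration of Algorithm~\ref{alg:gc}
raises polynomially many such questions. Once $\G$ is known, the query is
evaluated by~\ref{p:rew}.
\qed
\end{proof}

\subsection{Mixing Linear and Full Epistemic Dependencies}

The third ED of $\P^*$ is neither linear nor full. Without such EDs, the
oracle calls need not be adaptive. Splitting the head of a full ED into
single atoms does not change the censors. A ground rule $(B,H)$ in which
$H$ is one fact or $\bot$ has the following property, because
$\D\cup X\models H$ iff $\D\models H$ or $X\models H$:
\begin{itemize}[leftmargin=2.2em]
\item[$(*)$] if $X\models H$, it has no residue w.r.t.\ $X$; otherwise its
residues w.r.t.\ $X$ are its residues w.r.t.\ $\emptyset$.
\end{itemize}

For the lower bound, recall that an \emph{argumentation framework} is a
finite directed graph whose nodes are called arguments and whose edges are
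called attacks. A set of arguments is \emph{admissible} if no attack joins
two of its members and it attacks every attacker of a member. The
\emph{ideal extension} is the greatest admissible set contained in all
maximal admissible sets~\cite{DMT07}. Deciding membership in it is
coNP-hard, and $\thetadue$-hard under randomized reductions~\cite{Du09}.

\begin{theorem}
\label{thm:mixed}
If every ED is linear or full, GC-entailment is in $\thetadue$ in data
complexity. For a policy of three linear EDs and one denial, it is
coNP-hard, and $\thetadue$-hard under randomized reductions.
\end{theorem}
\begin{proof}
After splitting the heads of full EDs, each ground rule $(B,H)$ either has
property $(*)$ or, by~\ref{p:rew}, has $|B|=1$. In the second case, $B$ is
its only residue if $X\not\models H$ (take $\D=\emptyset$), and it has
none otherwise. So it suffices to find all residues w.r.t.\ $\emptyset$ by
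one round of oracle calls. Algorithm~\ref{alg:gc} then runs in polynomial
time.

For hardness, take an argumentation framework. We may assume that every
argument has an attacker. Indeed, add arguments $d,d'$, where $d$ attacks
$d'$ and $d'$ attacks all arguments, including $d$ and itself. The
non-empty admissible sets become the old admissible sets with $d$ added,
so the ideal extension just gains $d$. The policy is
\[
\begin{array}{l}
\forall a\,(\K\mathit{In}(a)\ra\K\exists e\,(N(a,e)\land L(e)))\\
\forall e\,(\K L(e)\ra\K\exists e',b\,
  (N(e,e')\land L(e')\land F(e,b)\land\mathit{Out}(b)))\\
\forall b\,(\K\mathit{Out}(b)\ra\K\exists c\,
  (\mathit{Att}(c,b)\land\mathit{In}(c)))\\
\forall a\,(\K(\mathit{In}(a)\land\mathit{Out}(a))\ra\K\bot).
\end{array}
\]
The ABox records the attacks in $\mathit{Att}$ and contains
$\mathit{In}(a)$ and $\mathit{Out}(a)$ for every argument $a$. If $a$ has
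attackers $b_1,\dots,b_k$, we create new \emph{cells} $e_1,\dots,e_k$ of
$a$, with the facts $L(e_j)$ and $F(e_j,b_j)$, an $N$-path
$a,e_1,\dots,e_k$, and the loop $N(e_k,e_k)$.

For a censor $\D$, let $\mathit{in}(\D)=\{a\mid\mathit{In}(a)\in\D\}$. If
$b$ attacks a member of this set, the first two EDs force
$\mathit{Out}(b)\in\D$. By the last two, $b$ is attacked by
$\mathit{in}(\D)$ and is not in it. So $\mathit{in}(\D)$ is admissible.
Conversely, for an admissible set $M$, let $\D_M$ consist of all $N$-,
$F$- and $\mathit{Att}$-facts, the facts $\mathit{In}(a)$ and $L(e)$ for
$a\in M$ and cells $e$ of $a$, and $\mathit{Out}(b)$ for all $b$ attacked
by $M$. This is a censor.

Let $I$ be the ideal extension and $\D$ a censor. The set $\D_I\cup\D$
satisfies the linear EDs. Moreover, $I\cup\mathit{in}(\D)$ lies within a
maximal admissible set, and it attacks every $b$ with
$\mathit{Out}(b)\in\D_I\cup\D$. So it contains no such $b$, and the denial
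holds too. Hence $\D_I\subseteq\G$. Conversely, let $M$ be a maximal
admissible set. Then $\mathit{in}(\G)\cup M=\mathit{in}(\G\cup\D_M)$ is
admissible, so $\mathit{in}(\G)\subseteq M$. As $\mathit{in}(\G)$ is
admissible, it is contained in $I$. Thus $\mathit{In}(a)\in\G$ iff
$a\in I$.
\qed
\end{proof}

\subsection{Weakly Acyclic Policies}

In both reductions, a single fact can force a censor to contain
unboundedly many others. Weak acyclicity rules this out. The next proof
adapts the rank argument of~\cite{FKMP05} to witnesses chosen inside a
given censor.

\begin{lemma}
\label{lem:local}
Let $\P$ be weakly acyclic for $\T$. For each $k$ there is a number $b$,
depending only on $\T$, $\P$ and $k$, with the following property. If $\D$
is a closed censor and $S\subseteq\D$ has at most $k$ facts, then there is
a closed censor $\D'$ with $S\subseteq\D'\subseteq\D$ and $|\D'|\leq b$.
\end{lemma}
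\begin{proof}
Start with $\D'=S$. While $\D'$ violates a ground rule $(B,H)$, add to
$\D'$ a match in $\D$ of a disjunct of $H$. One exists because
$B\subseteq\D$. The process ends with a closed censor. Since $H$ depends
only on the rule and on the values of its frontier variables, at most one
step is made for each rule and each tuple of frontier values.

The \emph{rank} of a position is the largest number of special edges on a
path ending in it. By weak acyclicity, ranks are bounded by the number $r$
of special edges. Let $\Gamma$ be the set of constants in $S$ and
$\Sigma$. Let $\Gamma_{-1}=\emptyset$ and, for $i\geq0$, let $\Gamma_i$
consist of $\Gamma$ and all values given, in some step, to an existential
variable that occurs at a position of rank at most $i$.

Every constant at a position of rank at most $i$ in $\D'$ belongs to
$\Gamma_i$. This follows by induction on the steps, since the value of a
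frontier variable is copied from a body position whose rank is no greater
than that of the head position. Now consider a step that gives a value to
an existential variable at a position of rank at most $i$. Because of the
special edges, all its frontier values occur in $B$ at positions of rank
less than $i$, and so lie in $\Gamma_{i-1}$. If $v$ bounds the number of
variables in a rule, we obtain
\[
|\Gamma_i|\leq|\Gamma|+v\,|\Sigma|\,(1+|\Gamma_{i-1}|)^v.
\]
Thus $|\Gamma_r|$ is bounded in terms of $\Sigma$ and $k$. Every fact of
$\D'\setminus S$ has a predicate from $\Sigma$ and constants from
$\Gamma_r$.
\qed
\end{proof}

\begin{lemma}
\label{lem:fo}
Let $\P$ be weakly acyclic for $\T$. For each rule of $\Sigma$ and each
predicate $p$, there is an FO formula over the databases $\A$ and $X$,
with free variables $\vec y,\vec z$, stating that $p(\vec z)$ belongs to a
minimal residue w.r.t.\ $X$ of the ground rule given by the values
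$\vec y$. In particular, $\res(X)$ is FO-definable from $\A$ and $X$.
\end{lemma}
\begin{proof}
Let $\D$ witness a residue of $(B,H)$, and apply Lemma~\ref{lem:local} to
$S=B\cap\D$. Then $B\setminus\D'=B\setminus\D$, and
$\D'\cup X\not\models H$ by monotonicity. So only witnesses with at most
$b$ facts need be considered, for a constant $b$.

The set $\U$ is FO-definable from $\A$ by~\ref{p:rew}. Quantification over
sets of at most $b$ facts of $\U$ with predicates in $\Sigma$ is a finite
disjunction, over their predicates, of existential quantifications over
their arguments. It is FO-expressible that such a set $\D'$ satisfies
$\Sigma$ and that $\D'\cup X\not\models H$. Minimality is expressed by a
second, negated, quantification of the same kind.
\qed
\end{proof}

\begin{theorem}
\label{thm:wa}
For policies that are weakly acyclic for the TBox, $\G$ is computable in
time polynomial in $|\A|$, and GC-entailment is PTIME-complete in data
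complexity.
\end{theorem}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:alg} and
Lemma~\ref{lem:fo}. For hardness, we reduce from non-derivability of a
variable in a propositional definite Horn program. The policy is
\[
\forall r,p\,(\K(V(p)\land\mathit{Hd}(r,p))\ra
\K\exists p'\,(\mathit{Bd}(r,p')\land V(p'))).
\]
It is weakly acyclic, since all edges leave the first position of
$\mathit{Hd}$ and none enters it. The ABox contains $V(p)$ for each
variable $p$, and lists the head and the body variables of each Horn rule
$r$ in $\mathit{Hd}$ and $\mathit{Bd}$.

Let $\C$ consist of all $\mathit{Bd}$-facts and all $V(p)$ with $p$ not
derivable. Let $\D$ be a censor, and let
$V(p),\mathit{Hd}(r,p)\in\C\cup\D$. Then $\mathit{Hd}(r,p)\in\D$. If
$V(p)\in\D$, the head of the ED holds in $\D$. Otherwise $p$ is not
derivable, so neither is some body variable of $r$, and the head holds in
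$\C$. Hence $\C\subseteq\G$.

If $p$ is derivable, then $V(p)\notin\G$, by induction on the derivation.
Indeed, let $r$ derive $p$, with $V(p')\notin\G$ for all its body
variables $p'$. If $V(p)$ were in $\G$, the union of $\G$ with the censor
$\{\mathit{Hd}(r,p)\}$ would violate the ED.
\qed
\end{proof}

\subsection{Full Policies and Acyclic Policies}

For full EDs, Algorithm~\ref{alg:gc} reduces to graph reachability.

\begin{theorem}
\label{thm:full}
For policies of full EDs, GC-entailment is NL-complete in data complexity.
\end{theorem}
\begin{proof}
Split the heads, so that all ground rules have property $(*)$. Define a
graph on $\U\cup\{\bot\}$ as follows. For each ground rule $(B,H)$ and
each $\alpha$ in one of its minimal residues w.r.t.\ $\emptyset$, draw an
edge from $\alpha$ to $H$ if $H\in\U$, and to $\bot$ otherwise. By $(*)$,
$\res(X)$ is the set of facts with an edge to a node outside $X$.

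Let $Y$ be the set of facts from which $\bot$ is unreachable. No edge
leaves $Y$, so $Y\subseteq\G$ by Lemma~\ref{lem:res}$(iii)$. By
Lemma~\ref{lem:res}$(ii)$ with $X=\G$, no edge leaves $\G$, so
$\G\subseteq Y$. Hence $\E\modelsgc q$ iff some match in $\U$ of a
disjunct of $\rew(q,\T)$ consists of facts that do not reach $\bot$. The
graph is FO-definable by Lemma~\ref{lem:fo}, and NL is closed under
complement. This gives the upper bound.

For hardness, take a directed graph with nodes $s\neq t$, and the ED
\[
\forall x,y\,(\K(V(x)\land\mathit{Edge}(x,y))\ra\K V(y)).
\]
The ABox lists the edges and contains $V(v)$ for all $v\neq t$. The
$\mathit{Edge}$-facts form a censor, so $V(v)\in\G$ implies $V(v')\in\G$
for every successor $v'$ of $v$. Thus $V(s)\notin\G$ if $s$ reaches $t$.
Conversely, $\C=\{V(v)\mid v\text{ does not reach }t\}$ is composable: a
match of the body in $\C\cup\D$ either lies in the censor $\D$ or has
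$V(x)\in\C$, and then $V(y)\in\C$. So $V(s)\in\G$ iff $s$ does not reach
$t$.
\qed
\end{proof}

For acyclic policies, the number of iterations does not depend on the
data. The \emph{level} of a predicate, and of its facts, is the largest
number of policy-rule edges on a path that starts from it in the predicate
graph.

\begin{theorem}
\label{thm:acyclic}
Let $\P$ be acyclic for $\T$, and let $d$ be the greatest level. Then
$X_{2d+2}=\G$ for every CQE instance $\tup{\T,\P,\A}$. Moreover, for each
BUCQ $q$ there is an FO sentence that is true in an ABox $\A$ consistent
with $\T$ iff $\tup{\T,\P,\A}\modelsgc q$.
\end{theorem}
\begin{proof}
We show by induction on $i$ that all facts of $X_{2i}$ of level less than
$i$ belong to $\G$. For $i=0$ there is nothing to prove. Assume the
statement for $i$, and let $\alpha\in\U\setminus\G$ have level $i$. As the
stages decrease, it suffices to show that $\alpha\notin X_{2i+2}$.

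Put $S=\cl{\{\alpha\}}$. Because of the closure rules, the facts of $S$
have level at most $i$. The set $\G\cup S$ is not composable, so there is
a censor $\D$ such that $\D\cup\G\cup S$ is not a censor. Replacing $\D$
by $\cl{\D}\cup\G$, we may assume that $\D$ is a closed censor containing
$\G$. Then $\D\cup S$ is closed and is not a censor, so it violates a
ground instance $(B,H)$ of a policy rule. Since $\D$ satisfies $(B,H)$,
the set $B$ meets $S$. Hence all predicates of $H$ have level less than
$i$.

By the induction hypothesis, the facts of $X_{2i}$ with these predicates
lie in $\G\subseteq\D$. Therefore $\D\cup X_{2i}\not\models H$, and
$B\setminus\D\subseteq S$ is a residue w.r.t.\ $X_{2i}$. It includes a
non-empty minimal residue, so some $\beta\in S$ is missing from
$X_{2i+1}$. If $\beta=\alpha$, we are done. Otherwise $(\{\alpha\},\beta)$
is a ground instance of a closure rule, and the empty censor witnesses its
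minimal residue $\{\alpha\}$ w.r.t.\ $X_{2i+1}$. So
$\alpha\notin X_{2i+2}$.

Thus $X_{2d+2}=\G$. Composing the formulas of Lemma~\ref{lem:fo} $2d+2$
times defines $\G$ from $\A$. Substituting this definition into
$\rew(q,\T)$ gives the required sentence.
\qed
\end{proof}

\subsection{Comparison with IGA-Entailment}

Finally, we verify that IGA-entailment is hard on the three tractable
classes. Bounds of this kind are familiar from database
repairs~\cite{tCFK12,MR24}, and the second reduction follows
\cite[Lemma~1]{CLMRS24}. We give proofs to cover GA censors over unary and
binary predicates.

\begin{proposition}
\label{pro:iga-hard}
With the empty TBox, IGA-entailment is coNP-hard in data complexity for
acyclic policies and for full policies, and $\pidue$-hard for weakly
acyclic policies.
\end{proposition}
\begin{proof}
Each policy below also contains the denial
$\forall v\,(\K(\mathit{Val}(v,0)\land\mathit{Val}(v,1))\ra\K\bot)$. Each
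ABox contains the query fact $Q(1)$, both $\mathit{Val}$-facts for every
propositional variable, and facts $\mathit{Var}(\ell,v)$ and
$\mathit{Sg}(\ell,t)$ giving the variable and the sign of every literal
$\ell$. Let $\theta(\ell)$ abbreviate
$\exists v,t\,(\mathit{Var}(\ell,v)\land\mathit{Sg}(\ell,t)\land
\mathit{Val}(v,t))$, and let $Z$ be the set of ABox facts whose predicate
is neither $\mathit{Val}$ nor $Q$.

\emph{Acyclic policies.} Encode a 3-DNF by facts $L_j(c,\ell)$, stating
that $\ell$ is the $j$-th literal of term $c$. Use the ED
\[
\K Q(1)\ra\K\exists c,\ell_1,\ell_2,\ell_3\,
\textstyle\bigwedge_{j=1}^3(L_j(c,\ell_j)\land\theta(\ell_j)).
\]
The optimal censors consist of $Z$, a total assignment, and $Q(1)$ if this
assignment satisfies the formula. So $Q(1)\in\iga$ iff the formula is
valid.

\emph{Full policies.} Encode a CNF with clauses $1,\dots,m$ by facts
$L(c,\ell)$, and add $Q(c)$ and $N(c,c+1)$ for $1\le c\leq m$. Use the ED
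\[
\forall c,c'\,(\K\exists\ell\,(Q(c)\land N(c,c')\land L(c,\ell)\land
\theta(\ell))\ra\K Q(c')).
\]
A satisfying assignment together with $Z$ is a censor. No censor
containing it has $Q(1)$, because $Q(m+1)\notin\A$. If the CNF is
unsatisfiable, every censor has a first clause $j$ for which it falsifies
$\exists\ell\,(N(j,j+1)\land L(j,\ell)\land\theta(\ell))$, and it remains
a censor when $Q(1),\dots,Q(j)$ are added. So $Q(1)\in\iga$ iff the CNF is
unsatisfiable.

\emph{Weakly acyclic policies.} Given $\forall\vec x\,\exists\vec y\,\phi$
with $\phi$ in CNF, encode the clauses by facts $\mathit{Cl}(c)$ and
$L(c,\ell)$. Add $Q(0)$, the facts $O(x,0)$ for $x\in\vec x$, and the
facts $O(y,1)$ for $y\in\vec y$. Use the EDs
\[
\begin{array}{l}
\forall v,t\,(\K\mathit{Val}(v,t)\ra\K\exists z\,(O(v,z)\land Q(z)))\\
\forall c\,(\K(Q(1)\land\mathit{Cl}(c))\ra
  \K\exists\ell\,(L(c,\ell)\land\theta(\ell))).
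\end{array}
\]
Every edge of the position graph either leaves $\mathit{Cl}$, which no
edge enters, or enters $O$ or $Q$, which no edge leaves. So the policy is
weakly acyclic. For each assignment $I$ of $\vec x$, viewed as a set of
$\mathit{Val}$-facts, $\D_I=Z\cup\{Q(0)\}\cup I$ is a censor. Every censor
without $Q(1)$ is contained in some $\D_I$. A censor strictly containing
$\D_I$ must therefore contain $Q(1)$, and one exists iff $I$ extends to a
model of $\phi$. So $Q(1)\in\iga$ iff the quantified formula is true.
\qed
\end{proof}

The remaining entries of Table~\ref{tab:results} are Lemma~1 and Theorem~1
of~\cite{MRR26}, whose hardness proof uses linear EDs and one denial.

\section{Conclusions}
\label{sec:conclusions}

For $\dlliter$ ontologies and policies made of EDs, we identified the
greatest set of facts that can be added to any censor without violating
the policy, and we classified the data complexity of querying it. Full and
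weakly acyclic policies admit exact polynomial-time computation, and
acyclic policies admit FO rewriting, although IGA-entailment is
intractable for all three classes.

Several questions remain. Our $\thetadue$ and $\deltadue$ lower bounds use
randomized reductions, and we do not know whether they hold under
deterministic many-one reductions. The bound of Lemma~\ref{lem:local}
grows quickly with the policy, and we have not implemented
Algorithm~\ref{alg:gc}, so its combined complexity and practical behaviour
are open. Finally, the algorithm relies on UCQ rewritings, and logics such
as $\mathcal{EL}$ would need a separate analysis.

\end{document}
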